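# Iterated limiting normal cones to decomposable sets in Lebesgue spaces and their robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting normal cone to a closed, decomposable subset of $L^p(\mathfrak m;\mathbb R^q)$ may grow when the limit in its definition is taken again. We determine how often this can happen when $1<p<\infty$ and the measure is complete, σ-finite, separable, and nonatomic. The process is stationary after $q$ steps and ends at the polar of the continuous tangent vector fields. For $q\ge2$ this number is optimal. It drops to $q-1$, again optimally, if the pointwise constraint is a fixed semialgebraic set. We compute every iterate and show that it is robust if and only if all of its values are closed. Finally, we classify the chains of constant, closed, convex cones which the process can generate at a point. The $k$-th cone can be followed by a larger one only if it contains a $k$-dimensional subspace, and apart from monotonicity there is no other restriction.

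**Keywords:** decomposable set, Lebesgue spaces, limiting normal cone, robustness, weak sequential closure

**MSC:** 49J52, 49J53, 28B20, 54C65

## 1 Introduction

The limiting normal cone is built from limits of Fréchet normals at nearby points. In finite dimensions the result is *robust*, that is, limits of limiting normals are limiting normals. This property allows one to pass to the limit in stationarity conditions. In infinite dimensions it can fail, see Borwein et al. [2003]. The usual sufficient condition is sequential normal compactness, see [Mordukhovich, 2006, Section 3.2.3], but the constraint sets of optimal control typically violate it, see Mehlitz [2019].

Such sets have the form
$$\mathbb K=\{u\in L^p(\mathfrak m;\mathbb R^q)\mid u(\omega)\in K(\omega)\text{ f.a.a. }\omega\in\Omega\},$$
where $K$ is measurable and closed-valued. We take $1<p<\infty$ and a complete, σ-finite, separable, nonatomic measure $\mathfrak m$. For derivable sets $K(\omega)$, Mehlitz and Wachsmuth [2016, 2017] identified the limiting normal cone to $\mathbb K$ as a weak sequential closure. They proved that it is dense in the Clarke normal cone and gave an example in which it is not closed, hence not robust. The pointwise formula for the Clarke cones is known to hold without derivability, see Giner [2017] and Evgeniev and Minkov [2026].

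For a single decomposable set, two weak sequential closures already give the weak closure, by [Mehlitz and Wachsmuth, 2017, Theorem 3.9]. We ask the corresponding question for the normal cone, where the base point moves as well. *How often must the limit be repeated until the normal cone to $\mathbb K$ becomes robust, and what is obtained along the way?* To our knowledge, this question has not been considered. For general closed subsets of a Hilbert space, no finite number of steps suffices, see Remark 5.4.

Let $\mathcal N^k_{\mathbb K}$ denote the result of $k$ steps, so that $\mathcal N^1_{\mathbb K}$ is the limiting normal cone. We compute all these cones in Theorem 4.5, without assuming derivability. Theorem 4.6 shows that the defect found by Mehlitz and Wachsmuth is the only obstruction: $\mathcal N^k_{\mathbb K}$ is robust as soon as its values are closed on some nonempty, relatively open part of $\mathbb K$. By Theorem 4.7, this always happens for $k=q$. It happens for $k=q-1$ if $q\ge2$ and $K$ is a fixed semialgebraic set. Both bounds are attained by sets given by one explicit equation, see Example 5.3. Theorem 5.2 determines all chains of constant, closed, convex cones which occur at a point.

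The mechanism is that every weak limit convexifies the pointwise cones. Convexification can destroy the closedness of their graph, as Rockafellar [1979] observed for the Clarke normal cone, and the next limit then produces new normals. Iterations of this type go back to Glaeser [1958], and their length in the $C^1$ extension problem was studied by Klartag and Zobin [2007]. The closest result is due to Brown [1989]: iterated inner limits of a convex-valued mapping into $\mathbb R^q$ are stationary after $q$ steps, provided their values stay nonempty. By polarity, this shows that the closed convex hulls in Section 3 stabilize, and we claim no novelty for that fact. Combined with Theorem 4.5, it would give $q+1$ steps. For the exact numbers and the classification, we prove a refinement which controls the cones before they are convexified.

Section 2 fixes the notation and collects the results we quote. The pointwise iteration is studied in Section 3 and transferred to Lebesgue spaces in Section 4. Section 5 contains the classification and the examples.

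## 2 Notation

### Basic notation

We write $\mathcal B$ for the closed Euclidean unit ball. The symbols $\operatorname{cl}$, $\operatorname{cl}_w^{\rm seq}$, $\operatorname{conv}$, $\overline{\operatorname{conv}}$, and $\operatorname{gph}$ stand for the norm closure, the set of weak limits of sequences, the convex hull, the closed convex hull, and the graph. Cones contain the origin, and $C^\circ$ is the polar cone of $C$. The lineality space of a convex cone $P$ is $\operatorname{lin}P:=P\cap(-P)$. By Carathéodory's theorem, each point in the convex hull of a cone $C\subset\mathbb R^q$ is a sum of $q$ points of $C$.

For a closed cone $C\subset\mathbb R^q$, we put
$$\begin{aligned}
\sigma_C(v)&:=\max\{\xi\cdot v\mid \xi\in C\cap\mathcal B\},\\
\rho_C(\xi)&:=\inf\{r>0\mid \xi\in r\operatorname{conv}(C\cap\mathcal B)\},\\
\kappa(C)&:=\sup\{\rho_C(\xi)\mid \xi\in\mathcal B\cap\operatorname{conv}C\}.
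\end{aligned}$$
The gauge $\rho_C$ is sublinear, finite exactly on $\operatorname{conv}C$, and equal to the norm on $C$. The convex set $\{\sigma_C\le1\}$ contains $\mathcal B$, so its rational points are dense in it. Hence the bipolar theorem gives
$$\rho_C(\xi)=\sup\{\xi\cdot v\mid v\in\mathbb Q^q,\ \sigma_C(v)\le1\}.\tag{1}$$
Finiteness of $\kappa(C)$ is condition (11) of Mehlitz and Wachsmuth [2017]. We have $\kappa(C)\le1$ if $C$ is convex. If $\operatorname{conv}C$ is polyhedral, then $\kappa(C)<\infty$, because $\rho_C$ is finite and convex on the polytope $[-1,1]^q\cap\operatorname{conv}C$.

### Iterated normal cones

Let $A$ be a nonempty, closed subset of a reflexive Banach space $X$. We denote the Bouligand tangent cone at $x\in A$ by $\mathcal T_A(x)$. The Fréchet normal cone $\widehat{\mathcal N}_A(x)$ consists of all $\eta\in X^\star$ with $\langle\eta,y-x\rangle\le o(\|y-x\|)$ for $y\in A$. For $\Phi\colon A\rightrightarrows X^\star$, let
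$$\Phi^+(x):=\{\eta\mid \exists\,x_n\in A,\ \eta_n\in\Phi(x_n)\colon\ x_n\to x,\ \eta_n\rightharpoonup\eta\}.$$
The mapping $\Phi^+$ depends only on the norm closure of $\operatorname{gph}\Phi$, and $\Phi^+(x)\supset\operatorname{cl}\Phi(x)$. We call $\Phi$ *robust* if $\Phi^+=\Phi$. The iterated limiting normal cones are
$$\mathcal N^0_A:=\widehat{\mathcal N}_A,\qquad \mathcal N_A^{k+1}:=(\mathcal N^k_A)^+.$$
By induction, they inherit the product rule $\mathcal N^k_{A_1\times A_2}(x_1,x_2)=\mathcal N^k_{A_1}(x_1)\times\mathcal N^k_{A_2}(x_2)$ from the Fréchet normal cone.

### Measurability and decomposable sets

Let $(\Omega,\Sigma,\mathfrak m)$ be complete and σ-finite. It is called separable if the spaces $L^s(\mathfrak m)$, $1\le s<\infty$, are separable. We equip $\Omega\times\mathbb R^n$ with the product of $\Sigma$ and the Borel σ-algebra. The following facts can be found in [Castaing and Valadier, 1977, Chapter III].

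- **(M1)** A closed-valued mapping $D\colon\Omega\rightrightarrows\mathbb R^n$ is measurable if and only if its graph is measurable. In this case, $\omega\mapsto\operatorname{cl}\varphi(D(\omega))$ is measurable for each continuous $\varphi\colon\mathbb R^n\to\mathbb R^m$.
- **(M2)** A measurable subset of $\Omega\times\mathbb R^n$ has a measurable projection onto $\Omega$ and admits a measurable selection on this projection.

For a measurable, closed-valued $C\colon\Omega\rightrightarrows\mathbb R^q$, let $L^s(\mathfrak m;C)$ be the set of its $s$-integrable selections. The nonempty sets of this form are exactly the nonempty, closed, decomposable sets, and each of them determines $C$ almost everywhere, see Hiai and Umegaki [1977]. We will use the following result.

**Theorem 2.1** ([Mehlitz and Wachsmuth, 2017, Lemma 3.6, Theorems 3.8 and 3.9]). *Suppose in addition that $\mathfrak m$ is separable and nonatomic. Let $1<s<\infty$ and $\mathbb C=L^s(\mathfrak m;C)\neq\varnothing$. Denote by $\gamma_{C(\omega)}(\xi)$ the infimum of $\sum_i\lambda_i|\xi_i|^s$ over all convex combinations $\xi=\sum_{i=1}^{q+1}\lambda_i\xi_i$ of points of $C(\omega)$. Then*
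$$\operatorname{cl}_w^{\rm seq}\mathbb C=\Big\{v\in L^s(\mathfrak m;\mathbb R^q)\Bigm|\int_\Omega\gamma_{C(\omega)}(v(\omega))\,\mathrm d\omega<\infty\Big\},\qquad \operatorname{cl}\operatorname{cl}_w^{\rm seq}\mathbb C=L^s(\mathfrak m;\overline{\operatorname{conv}}\,C).$$

## 3 An auxiliary iteration in finite dimensions

Let $Z\subset\mathbb R^q$ be nonempty and closed. We define mappings on $Z$ by $G^0_Z:=\widehat{\mathcal N}_Z$ and
$$\operatorname{gph}M^k_Z:=\operatorname{cl}\operatorname{gph}G^{k-1}_Z,\qquad G^k_Z(x):=\overline{\operatorname{conv}}\,M^k_Z(x)\qquad(k\ge1).\tag{2}$$
Their values are closed cones, and $G^0_Z\subset M^1_Z\subset G^1_Z\subset M^2_Z\subset\cdots$. Here $M^1_Z$ is the limiting normal cone and $G^1_Z$ is the Clarke normal cone. The construction is local. In particular, if $M^1_Z$ is convex-valued on a relatively open subset of $Z$, then all later mappings coincide with $M^1_Z$ there. We omit the subscript $Z$ in this section.

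The first lemma says that new normals can appear at a late step only in the presence of a large subspace. Its first assertion for $k=1$ goes back to Rockafellar [1979].

**Lemma 3.1.** *Let $k\ge0$ and $x\in Z$ satisfy $M^{k+1}(x)\ne G^k(x)$. Then $E:=\operatorname{lin}G^k(x)$ has dimension at least $k$. If $\dim E=k$, then $M^{k+1}(x)+E=M^{k+1}(x)$.*

*Proof.* The case $k=0$ is trivial. Let $k\ge1$, and suppose that the lemma holds for $k-1$ at all points. We may assume $\dim E\le k$. Fix $\eta\in M^{k+1}(x)\setminus G^k(x)$. Since $G^k(x)+E=G^k(x)$, it suffices to prove that $\dim E=k$ and $\eta+E\subset M^{k+1}(x)$.

Choose $x_n\to x$ and $\eta_n\in\operatorname{conv}M^k(x_n)$ with $\eta_n\to\eta$. As $\eta\notin M^k(x)$, we have $\eta_n\notin G^{k-1}(x_n)$ for large $n$. Therefore $M^k(x_n)$ differs from the convex cone $G^{k-1}(x_n)$, and $E_n:=\operatorname{lin}G^{k-1}(x_n)$ has dimension at least $k-1$. Along a subsequence, the $E_n$ have a common dimension and converge to a subspace $F$ of that dimension. We have $F\subset M^k(x)$, and thus $F\subset E$.

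Let $Q$ be the set of limits of convergent sequences $\zeta_n\in G^k(x_n)$. This is a convex cone which contains $\eta$ and $F$ and is contained in $M^{k+1}(x)$. The same holds after passing to further subsequences. It is enough to arrange that $\dim E=k$ and $E\subset Q$. If $\dim F=k$, then $F=E$ and we are done.

Otherwise, $\dim E_n=k-1$, and the induction hypothesis gives $M^k(x_n)+E_n=M^k(x_n)$. Hence we can write
$$\eta_n=\pi_n+\sum_{i=1}^q\xi_{n,i},\qquad \pi_n\in E_n,\quad \xi_{n,i}\in M^k(x_n)\cap E_n^\perp.$$
The $\pi_n$ are orthogonal projections of the $\eta_n$, so they are bounded. Put $s_n:=\max_i|\xi_{n,i}|$. A bounded subsequence of $\{s_n\}$ would yield $\eta\in G^k(x)$, because $\operatorname{gph}M^k$ is closed. Thus $s_n\to\infty$. After passing to a subsequence and renumbering, we have
$$\xi_{n,i}/s_n\to\xi_i\in M^k(x)\cap F^\perp,\qquad \sum_{i=1}^q\xi_i=0,\qquad \xi_1\neq0.$$
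All $\xi_i$ lie in the convex cone $Q\cap G^k(x)$, and so does $-\xi_1=\sum_{i\ge2}\xi_i$. This cone therefore contains the $k$-dimensional subspace $F+\mathbb R\xi_1$, which must equal $E$. ∎

**Corollary 3.2.** *If $k\ge1$ and $\dim\operatorname{span}M^k(x)\le k$, then $M^k(x)$ is convex. In particular, $M^q$ is convex-valued.*

*Proof.* We may assume $M^k(x)\ne G^{k-1}(x)$. Then $E:=\operatorname{lin}G^{k-1}(x)$ is a proper subspace of $W:=\operatorname{span}M^k(x)$. Lemma 3.1 yields $\dim E=k-1$ and $M^k(x)=E+(M^k(x)\cap E^\perp)$. The last summand is a cone in the line $W\cap E^\perp$, so it is convex. ∎

For semialgebraic sets, a substitute for convexity is available one step earlier.

**Proposition 3.3.** *If $q\ge2$ and $Z$ is semialgebraic, then $\sup_{x\in Z}\kappa(M^{q-1}(x))<\infty$.*

*Proof.* The set $Z$ has a finite Whitney stratification, see [Bochnak et al., 1998, Section 9.7]. Let $W(x)$ be the normal space at $x$ to the stratum through $x$. Whitney's condition (a) says that $W$ has a closed graph. Since $G^0\subset W$ and the values of $W$ are subspaces, induction gives $G^k\subset W$ for all $k$. Outside the finitely many points of the zero-dimensional strata, we have $\dim W(x)\le q-1$. There, Corollary 3.2 yields $\kappa(M^{q-1}(x))\le1$.

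It remains to show that $\kappa(C)<\infty$ for each single nonconvex value $C=M^{q-1}(x)$. By Lemma 3.1, $E:=\operatorname{lin}G^{q-2}(x)\subset C$ has dimension at least $q-2$. If $\dim E\ge q-1$, then $\operatorname{conv}C$ is a hyperplane, a half-space, or $\mathbb R^q$. If $\dim E=q-2$, then $C=E+(C\cap E^\perp)$. The convex hull of the closed planar cone $C\cap E^\perp$ either contains a line or is closed and pointed, and it is polyhedral in both cases. Hence $\operatorname{conv}C$ is always polyhedral. ∎

## 4 Iterated limiting normal cones in nonatomic measure spaces

The following assumption is in force from now on.

**Assumption 4.1.** *The measure space $(\Omega,\Sigma,\mathfrak m)$ is complete, σ-finite, separable, and nonatomic, with $\mathfrak m(\Omega)>0$. The exponents $p,p'\in(1,\infty)$ are conjugate. The mapping $K\colon\Omega\rightrightarrows\mathbb R^q$ is measurable with nonempty, closed values, and $\mathbb K:=L^p(\mathfrak m;K)$ is nonempty.*

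### 4.1 Characterization of the iterates

For $k\ge1$, $x\in K(\omega)$, and $C=M^k_{K(\omega)}(x)$, we abbreviate $\sigma_k(\omega,x,\cdot):=\sigma_C$ and $\rho_k(\omega,x,\cdot):=\rho_C$.

**Lemma 4.2.** *For every $k\ge1$, the mapping $\omega\mapsto\operatorname{gph}M^k_{K(\omega)}$ is measurable. The functions $\sigma_k$ and $\rho_k$ are measurable on $\operatorname{gph}K\times\mathbb R^q$, and $\sigma_k$ is upper semicontinuous in $x$.*

*Proof.* Put $\varphi_1(x,z,s):=(x,s(z-x))$ and
$$D_1(\omega):=\{(x,z,s)\mid x\in K(\omega),\ |z-x|=\operatorname{dist}(z,K(\omega)),\ s\ge0\}.$$
For $k\ge2$, put $\varphi_k(x,\xi_1,\dots,\xi_q):=(x,\sum_i\xi_i)$ and
$$D_k(\omega):=\{(x,\xi_1,\dots,\xi_q)\mid (x,\xi_i)\in\operatorname{gph}M^{k-1}_{K(\omega)}\text{ for all }i\}.$$
Then
$$\operatorname{gph}M^k_{K(\omega)}=\operatorname{cl}\varphi_k(D_k(\omega)).\tag{3}$$
For $k=1$, this is the approximation of limiting normals by proximal normals, see [Rockafellar and Wets, 1998, Exercise 6.18]. For $k\ge2$, it follows from Carathéodory's theorem. Now (M1) and induction give the first claim.

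For $c\in\mathbb R$, the set $\{(x,v)\mid\sigma_k(\omega,x,v)\ge c\}$ is a projection of
$$\{(x,v,\xi)\mid (x,\xi)\in\operatorname{gph}M^k_{K(\omega)},\ \xi\in\mathcal B,\ \xi\cdot v\ge c\}.$$
It is closed since $\mathcal B$ is compact, and it depends measurably on $\omega$ by (M1). This proves the claims on $\sigma_k$. The measurability of $\rho_k$ follows from (1). ∎

For $u\in\mathbb K$ and $k\ge1$, we can now define
$$\mathbb M^k(u):=L^{p'}\big(\mathfrak m;M^k_{K(\cdot)}(u(\cdot))\big),\qquad \mathbb G^k(u):=L^{p'}\big(\mathfrak m;G^k_{K(\cdot)}(u(\cdot))\big),$$
$$\mathbb W^k(u):=\Big\{\eta\in L^{p'}(\mathfrak m;\mathbb R^q)\Bigm|\int_\Omega\rho_k(\omega,u(\omega),\eta(\omega))^{p'}\,\mathrm d\omega<\infty\Big\}.$$
The next lemma extends [Mehlitz and Wachsmuth, 2017, Proposition 5.4] to these cones. We argue by duality instead of truncation.

**Lemma 4.3.** *For $u\in\mathbb K$ and $k\ge1$, we have*
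$$(\mathbb M^k)^+(u)=\operatorname{cl}_w^{\rm seq}\mathbb M^k(u)=\mathbb W^k(u),\qquad \operatorname{cl}\mathbb W^k(u)=\mathbb G^k(u).$$

*Proof.* For a closed cone $C$, every $\xi\in\operatorname{conv}C$ is a convex combination of $q+1$ points of $C$ of norm at most $\rho_C(\xi)$. So the function in Theorem 2.1, with $s=p'$, satisfies $\gamma_C\le\rho_C^{p'}$. That theorem gives
$$\mathbb W^k(u)\subset\operatorname{cl}_w^{\rm seq}\mathbb M^k(u)\subset(\mathbb M^k)^+(u)$$
and identifies the closure of the middle set as $\mathbb G^k(u)$.

Conversely, let $u_n\to u$ in $\mathbb K$ and $\eta_n\rightharpoonup\eta$ with $\eta_n\in\mathbb M^k(u_n)$. We may assume $u_n\to u$ almost everywhere. Put $R:=\sup_n\|\eta_n\|_{p'}$. For $v\in L^p(\mathfrak m;\mathbb R^q)$, we have
$$\langle\eta_n,v\rangle\le\int_\Omega|\eta_n|\,\sigma_k(\cdot,u_n,v)\,\mathrm d\omega\le R\,\|\sigma_k(\cdot,u_n,v)\|_p.$$
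Since $0\le\sigma_k(\cdot,u_n,v)\le|v|$, upper semicontinuity and Fatou's lemma yield
$$\langle\eta,v\rangle\le R\,\|\sigma_k(\cdot,u,v)\|_p.\tag{4}$$
Enumerate $\mathbb Q^q=\{v_1,v_2,\dots\}$ with $v_1=0$, and set
$$r_m(\omega):=\max\{\eta(\omega)\cdot v_j\mid j\le m,\ \sigma_k(\omega,u(\omega),v_j)\le1\}\ge0.$$
Let $w_m(\omega)$ be the first $v_j$ at which this maximum is attained. Testing (4) with $\psi w_m$, where $0\le\psi\in L^p(\mathfrak m)$, gives $\int_\Omega\psi r_m\,\mathrm d\omega\le R\|\psi\|_p$. Thus $\|r_m\|_{p'}\le R$. By (1), $r_m$ increases to $\rho_k(\cdot,u,\eta)$, and monotone convergence shows $\eta\in\mathbb W^k(u)$. ∎

**Lemma 4.4.** *The norm closure of $\operatorname{gph}\widehat{\mathcal N}_{\mathbb K}$ is $\operatorname{gph}\mathbb M^1$. For $k\ge2$, the norm closure of $\operatorname{gph}\mathbb G^{k-1}$ is $\operatorname{gph}\mathbb M^k$.*

*Proof.* Each $\operatorname{gph}\mathbb M^k$ is closed, since norm convergent sequences have subsequences which converge almost everywhere. Clearly, $\mathbb G^{k-1}\subset\mathbb M^k$ for $k\ge2$.

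Let us show $\widehat{\mathcal N}_{\mathbb K}\subset\mathbb M^1$. Given $\eta\in\widehat{\mathcal N}_{\mathbb K}(u)$, put $g:=|\eta|^{p'-2}\eta\in L^p(\mathfrak m;\mathbb R^q)$, with $g=0$ where $\eta=0$. For $t>0$, measurably select a point $x_t(\omega)\in K(\omega)$ nearest to $u(\omega)+tg(\omega)$, and set $d_t:=(x_t-u)/t$. From $|g-d_t|\le|g|$ we obtain
$$|d_t|\le2|g|,\qquad |d_t|^2\le2\,g\cdot d_t.$$
Hence $x_t\in\mathbb K$, $\|x_t-u\|_p\le2t\|g\|_p$, and $\eta\cdot d_t\ge0$. As $\eta$ is a Fréchet normal, $\eta\cdot d_t\to0$ in $L^1(\mathfrak m)$. Along a sequence $t\searrow0$, we therefore have $g\cdot d_t\to0$, and then $d_t\to0$, almost everywhere. The vector $g(\omega)-d_t(\omega)$ is a proximal normal to $K(\omega)$ at $x_t(\omega)$. In the limit, $g(\omega)\in M^1_{K(\omega)}(u(\omega))$, which means $\eta\in\mathbb M^1(u)$.

It remains to prove density. Let $k\ge1$, $\eta\in\mathbb M^k(u)$, and $\varepsilon>0$. Fix a strictly positive $w\in L^p(\mathfrak m)\cap L^{p'}(\mathfrak m)$. By (3) and (M2), there is a measurable selection of $D_k$ whose image $(x,\zeta)$ under $\varphi_k$ satisfies
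$$|x-u|+|\zeta-\eta|\le\varepsilon w\quad\text{a.e.}$$
In particular, $x\in\mathbb K$ and $\zeta\in L^{p'}(\mathfrak m;\mathbb R^q)$. If $k\ge2$, then $\zeta\in\mathbb G^{k-1}(x)$, as required.

If $k=1$, denote the selection by $(x,z,s)$. For $v\in\mathbb K$, the nearest point property gives $2(z-x)\cdot(v-x)\le|v-x|^2$ almost everywhere. Consequently,
$$\langle\zeta,v-x\rangle\le\big\|\min\{|\zeta|,\,s|v-x|\}\big\|_{p'}\,\|v-x\|_p.$$
The first factor tends to zero as $v\to x$, by dominated convergence along almost everywhere convergent subsequences. Thus $\zeta\in\widehat{\mathcal N}_{\mathbb K}(x)$. ∎

**Theorem 4.5.** *Under Assumption 4.1, we have*
$$\mathcal N^k_{\mathbb K}(u)=\operatorname{cl}_w^{\rm seq}\mathbb M^k(u)=\mathbb W^k(u),\qquad \operatorname{cl}\mathcal N^k_{\mathbb K}(u)=\mathbb G^k(u)$$
*for all $k\ge1$ and $u\in\mathbb K$.*

*Proof.* By Lemma 4.3, it suffices to show $\operatorname{cl}\operatorname{gph}\mathcal N^{k-1}_{\mathbb K}=\operatorname{gph}\mathbb M^k$. For $k=1$, this is Lemma 4.4. If $k\ge2$ and the theorem holds for $k-1$, then the graphs of $\mathcal N^{k-1}_{\mathbb K}$ and $\mathbb G^{k-1}$ have the same closure, and Lemma 4.4 applies again. ∎

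### 4.2 Closedness and robustness

Closed values are usually much weaker than a closed graph. For the mappings $\mathcal N^k_{\mathbb K}$, the two properties agree. Condition (d) below is a uniform version of the criterion in [Mehlitz and Wachsmuth, 2017, Lemma 3.14], and it does not depend on $p$.

**Theorem 4.6.** *Under Assumption 4.1, the following are equivalent for each $k\ge1$.*

- *(a) The mapping $\mathcal N^k_{\mathbb K}$ is robust.*
- *(b) The cone $\mathcal N^k_{\mathbb K}(u)$ is closed for all $u\in\mathbb K$.*
- *(c) The cone $\mathcal N^k_{\mathbb K}(u)$ is closed for all $u$ in some nonempty, relatively open subset of $\mathbb K$.*
- *(d) There is $r>0$ such that, for almost all $\omega$, we have $\kappa(M^k_{K(\omega)}(x))\le r$ for all $x\in K(\omega)$.*

*Proof.* The implications (a)⇒(b)⇒(c) are immediate.

"(c)⇒(d)": Suppose that (d) fails, and fix $\bar u\in\mathbb K$ and $\varepsilon>0$. By Lemma 4.2 and (M2), there are sets $\Omega_n$ of positive measure and measurable functions $x_n,\xi_n$ on $\Omega_n$ with
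$$x_n(\omega)\in K(\omega),\qquad |\xi_n(\omega)|\le1,\qquad 2^n<\rho_k(\omega,x_n(\omega),\xi_n(\omega))<\infty.$$
Since $\mathfrak m$ is nonatomic, we find $A_n'\subset\Omega_n$ of positive, finite measure such that
$$\int_{A_n'}|x_n-\bar u|^p\,\mathrm d\omega\le2^{-n}\varepsilon^p,\qquad \mathfrak m(A'_{n+1})\le\mathfrak m(A'_n)/3.$$
The sets $A_n:=A_n'\setminus\bigcup_{j>n}A_j'$ are disjoint and have positive measure. Put $u:=x_n$ on $A_n$ and $u:=\bar u$ elsewhere. Then $u\in\mathbb K$ and $\|u-\bar u\|_p\le\varepsilon$. The function
$$\eta:=\sum_{n=1}^\infty2^{-n}\,\mathfrak m(A_n)^{-1/p'}\chi_{A_n}\xi_n$$
belongs to $\mathbb G^k(u)$, whereas $\int_{A_n}\rho_k(\cdot,u,\eta)^{p'}\,\mathrm d\omega\ge1$ for each $n$. By Theorem 4.5, $\mathcal N^k_{\mathbb K}(u)$ is not closed. Such points $u$ are therefore dense in $\mathbb K$, contrary to (c).

"(d)⇒(a)": Fix $\omega$ as in (d), and let $\xi\in M^{k+1}_{K(\omega)}(x)$. Choose $x_n\to x$ and $\xi_n\to\xi$ with $\xi_n\in\operatorname{conv}M^k_{K(\omega)}(x_n)$. Each $\xi_n$ is a convex combination of $q+1$ points of $M^k_{K(\omega)}(x_n)$ of norm at most $r|\xi_n|$. Passing to a subsequence gives $\xi\in\operatorname{conv}M^k_{K(\omega)}(x)$. Hence
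$$\operatorname{conv}M^k_{K(\omega)}(x)=M^{k+1}_{K(\omega)}(x)=G^{k+1}_{K(\omega)}(x),$$
and $\rho_k(\omega,x,\cdot)\le r|\cdot|$ on this cone. Theorem 4.5 now shows
$$\mathcal N^{k+1}_{\mathbb K}(u)\subset\mathbb G^{k+1}(u)\subset\mathbb W^k(u)=\mathcal N^k_{\mathbb K}(u).\qquad∎$$

For example, if $K$ is a fixed finite union of convex polyhedra, then $M^1_K$ takes finitely many values, each with a polyhedral convex hull. In this case the limiting normal cone itself is robust.

### 4.3 Termination

We can now answer the question from the introduction. By a *continuous tangent field* we mean a norm continuous map $F\colon\mathbb K\to L^p(\mathfrak m;\mathbb R^q)$ with $F(u)\in\mathcal T_{\mathbb K}(u)$ for all $u\in\mathbb K$.

**Theorem 4.7.** *Under Assumption 4.1, the mapping $\mathcal N^q_{\mathbb K}$ is robust. It is the smallest robust mapping containing $\widehat{\mathcal N}_{\mathbb K}$, and*
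$$\mathcal N^q_{\mathbb K}(\bar u)=\mathbb G^q(\bar u)=\{F(\bar u)\mid F\text{ is a continuous tangent field}\}^\circ\tag{5}$$
*for all $\bar u\in\mathbb K$. If $q\ge2$ and $K$ is constant with a semialgebraic value, then $\mathcal N^{q-1}_{\mathbb K}$ is already robust.*

*Proof.* Both robustness claims follow from Theorem 4.6(d), by Corollary 3.2 and Proposition 3.3, respectively. A robust mapping containing $\widehat{\mathcal N}_{\mathbb K}$ contains every $\mathcal N^k_{\mathbb K}$ by induction, which proves minimality. The first equality in (5) follows from Theorem 4.5, since robust mappings have closed values.

If $F$ is a continuous tangent field, then $u\mapsto\{F(u)\}^\circ$ is robust and contains $\widehat{\mathcal N}_{\mathbb K}$. Minimality gives "$\subset$" in the second equality.

For the converse, put $T(u):=\mathcal N^q_{\mathbb K}(u)^\circ$. Let $d\in T(u)$ and $u_n\to u$. As $\mathcal N^q_{\mathbb K}(u_n)$ is a closed, convex cone, it contains some $\eta_n$ with $\|\eta_n\|_{p'}\le1$ and $\operatorname{dist}(d,T(u_n))=\langle\eta_n,d\rangle$. Every weak limit of a subsequence of $\{\eta_n\}$ lies in $\mathcal N^q_{\mathbb K}(u)$, so these distances tend to zero. Thus $T$ is lower semicontinuous with nonempty, closed, convex values. By the selection theorem of Michael [1956], each point of $\operatorname{gph}T$ lies on a continuous selection of $T$.

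These selections are tangent fields. Indeed, $T(u)\subset\mathcal N^1_{\mathbb K}(u)^\circ\subset\mathcal T_{\mathbb K}(u)$, because the middle set is the Clarke tangent cone, see [Mordukhovich, 2006, Theorem 3.57]. Hence the right-hand side of (5) is contained in $T(\bar u)^\circ=\mathcal N^q_{\mathbb K}(\bar u)$. ∎

For a differentiable objective $J$, the condition $-J'(\bar u)\in\mathcal N^q_{\mathbb K}(\bar u)$ therefore says exactly that no continuous tangent field is a descent direction at $\bar u$.

**Remark 4.8.** The mapping $\mathcal N^q_{\mathbb K}$ remains robust if atoms are allowed. Lemmas 4.2 and 4.4 do not use nonatomicity. On the purely atomic part of $\Omega$, weak convergence implies pointwise convergence, so $\mathcal N^1_{\mathbb K}=\mathbb M^1$ is robust there. The product rule combines the two parts.

## 5 Realization of chains and optimality of the bounds

### 5.1 The possible chains

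We show that Lemma 3.1 contains the only restriction on the growth of the cones at a point. The construction adds one dimension and delays the iteration by one step. Its building block is a set touching a half-space, a configuration suggested by [Mehlitz and Wachsmuth, 2017, Example 5.6].

**Lemma 5.1.** *Let $n\ge1$, let $Z\subset\mathbb R^n$ be closed with $0\in Z$, and let $P\subset G^1_Z(0)$ be a closed, convex cone. Then there is a closed set $S\subset\mathbb R^n\times\mathbb R$ with $0\in S$ such that*
$$\operatorname{conv}M^1_S(0)=P\times\mathbb R,\qquad \kappa(M^1_S(0))\le4,$$
$$M^2_S(0)=G^1_Z(0)\times\mathbb R,\qquad M^{k+1}_S(0)=M^k_Z(0)\times\mathbb R\quad(k\ge2).$$

*Proof.* **Step 1: Construction.** Extend all $M^k_Z$ and $G^k_Z$ by the value $\{0\}$ outside $Z$. Put $A(0):=G^1_Z(0)$ and $A(x):=M^1_Z(x)$ for $x\ne0$. The graph of $A$ is closed.

For even $i\ge2$, choose $(y_i,a_i)\in\operatorname{gph}A$ such that every point of $\operatorname{gph}A$ is the limit of a subsequence. Set $C_i:=[0,\infty)a_i$ and $\varepsilon_i:=1/(i+i|y_i|)$. For odd $i\ge1$, set $y_i:=0$, $C_i:=P$, and $\varepsilon_i:=1$. In both cases, $C_i\subset A(y_i)$. With $\delta_i:=4^{-i}$, define
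$$g_i(x):=\sigma_{C_i}(x-y_i)+|x-y_i|^2,\qquad f_i:=\frac{\varepsilon_i\delta_i\,g_i}{\delta_i+g_i},\qquad \theta_i:=\frac{\varepsilon_i\delta_i^2}{(\delta_i+g_i)^2}.$$
The function $g_i$ is convex, vanishes only at $y_i$, and satisfies
$$\partial g_i(x)\subset(C_i\cap\mathcal B)+2(x-y_i).\tag{6}$$
We remove a sequence of thin open gaps:
$$S:=\mathbb R^{n+1}\setminus\bigcup_{i\ge1}\{(x,t)\mid 2^{-i}<t<2^{-i}+f_i(x)\}.$$
Since $0\le f_i<4^{-i}$, the gaps lie in disjoint closed slabs. Let $e:=(0,1)\in\mathbb R^n\times\mathbb R$.

**Step 2: Points with $t\neq0$.** Near the $i$-th slab, $S$ is the union of the half-space $\{t\le2^{-i}\}$ and the epigraph of $2^{-i}+f_i$. These meet only at $z_i:=(y_i,2^{-i})$. Near its boundary, the epigraph arises from the convex epigraph of $g_i$ by a smooth, increasing change of the last coordinate. Its Fréchet and limiting normal cones at the boundary point above $x$ therefore both equal the convex cone
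$$V_i(x):=\{\lambda(b,-1)\mid \lambda\ge0,\ b\in\theta_i(x)\,\partial g_i(x)\}.$$
Let $U$ be the relatively open set of points of $S$ with $t\ne0$ which differ from all $z_i$. On $U$, the cone $M^1_S$ equals $\{0\}$, $[0,\infty)e$, or some $V_i(x)$. Hence the iteration is stationary there.

At $z_i$, (6) gives $M^1_S(z_i)\subset C_i\times\mathbb R$, and clearly $e\in M^1_S(z_i)$. For a unit vector $c\in C_i$, we have $(1+2\tau)c\in\partial g_i(y_i+\tau c)$ for $\tau>0$. Letting $\tau\searrow0$ yields
$$(\varepsilon_ic,-1)\in M^1_S(z_i).\tag{7}$$
If $C_i=\mathbb R^n$, then (7) shows $-e\in G^1_S(z_i)$. Otherwise, pick $v\in C_i^\circ\setminus\{0\}$. Then $2\tau v\in\partial g_i(y_i+\tau v)$, and again $-e\in G^1_S(z_i)$. Thus $G^1_S(z_i)=C_i\times\mathbb R$. All other points of $S$ near $z_i$ lie in $U$, so later steps add nothing at $z_i$. We conclude that
$$G^k_S=G^1_S\quad\text{on }S\cap\{t\ne0\}\quad\text{for all }k\ge1.\tag{8}$$

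**Step 3: The first cone at $t=0$.** Since $S\supset\{t\le0\}$, every Fréchet normal to $S$ is a multiple of $e$ or belongs to some $V_i(x')$ at a point of the $i$-th slab. Let $i\to\infty$, $x'\to x$, and $b\in\theta_i(x')\,\partial g_i(x')$. By (6), the following holds.

- For even $i$, we have $|b|\le\varepsilon_i(1+2|x'|+2|y_i|)\to0$.
- For odd $i$ and $x\ne0$, we have $\theta_i(x')\le\delta_i^2/|x'|^4\to0$, so $b\to0$.
- For odd $i$ and $x=0$, we have $\operatorname{dist}(b,P\cap\mathcal B)\le2|x'|\to0$.

The lower and upper boundaries of the gaps supply the limits $e$ and $-e$, respectively. Therefore
$$M^1_S(x,0)=\mathbb Re\quad(x\ne0),\qquad \mathbb Re\subset M^1_S(0)\subset P\times\mathbb R.$$
Moreover, (7) for odd $i$ shows that $(\xi,-|\xi|)\in M^1_S(0)$ for all $\xi\in P$. The decomposition $(\xi,\tau)=(\xi,-|\xi|)+(\tau+|\xi|)e$ now proves the first two assertions.

**Step 4: The later cones at $t=0$.** The mappings $G^1_S$ and $M^1_S$ can differ only at $0$ and at the $z_i$. So $M^2_S(x,0)$ consists of $G^1_S(x,0)$ and the limits of vectors from $C_i\times\mathbb R$ along subsequences with $y_i\to x$. By the choice of $(y_i,a_i)$ and the closedness of $\operatorname{gph}A$, these limits form exactly $A(x)\times\mathbb R$. This set contains $G^1_S(x,0)$ by Step 3. Thus
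$$M^2_S(x,0)=A(x)\times\mathbb R,\qquad G^2_S(x,0)=G^1_Z(x)\times\mathbb R.$$
By (8), all later limits from $\{t\ne0\}$ already lie in $M^2_S(x,0)$. Only limits within $\{t=0\}$ matter from now on, and induction gives $M^{k+1}_S(x,0)=M^k_Z(x)\times\mathbb R$ for $k\ge2$. ∎

**Theorem 5.2.** *Let $\mathfrak m$ and $p$ be as in Assumption 4.1, and let $P_1,P_2,\ldots\subset\mathbb R^q$ be closed, convex cones. The following are equivalent.*

- *(a) There are a closed, decomposable set $\mathbb K\subset L^p(\mathfrak m;\mathbb R^q)$ and $\bar u\in\mathbb K$ with $\operatorname{cl}\mathcal N^k_{\mathbb K}(\bar u)=L^{p'}(\mathfrak m;P_k)$ for all $k\ge1$.*
- *(b) For all $k\ge1$, we have $P_k\subset P_{k+1}$, with equality whenever $\dim\operatorname{lin}P_k<k$.*
- *(c) There is a closed set $Z\subset\mathbb R^q$ containing $0$ such that $\mathbb K=L^p(\mathfrak m;Z)$ satisfies $\mathcal N^k_{\mathbb K}(0)=L^{p'}(\mathfrak m;P_k)$ for all $k\ge1$.*

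*Proof.* Clearly, (c) implies (a). If (a) holds, then Theorem 4.5 gives $G^k_{K(\omega)}(\bar u(\omega))=P_k$ for all $k$ and almost all $\omega$. So (b) follows from Lemma 3.1.

Assume (b). By Theorem 4.5, it suffices to find $Z$ with
$$\operatorname{conv}M^k_Z(0)=P_k,\qquad \kappa(M^k_Z(0))<\infty\qquad\text{for all }k\ge1.\tag{9}$$
We use induction on $q$. If $\operatorname{lin}P_1=\{0\}$ or $P_1=\mathbb R^q$, the chain is constant, and the convex set $Z=P_1^\circ$ satisfies (9). This covers $q=1$.

Otherwise, we rotate so that $P_1$ contains the last coordinate axis. Then $P_k=P_k'\times\mathbb R$ with closed, convex cones $P_k'\subset\mathbb R^{q-1}$. Since $\dim\operatorname{lin}P'_{k+1}=\dim\operatorname{lin}P_{k+1}-1$, the shifted chain $P_2',P_3',\dots$ satisfies (b). Let $Z'\subset\mathbb R^{q-1}$ realize it in the sense of (9), and apply Lemma 5.1 to $Z'$ and $P_1'\subset P_2'=G^1_{Z'}(0)$. The resulting set satisfies (9), because $\kappa(C\times\mathbb R)\le\kappa(C)+1$ for every closed cone $C$. ∎

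In particular, the process can pause at a point and then resume. In $\mathbb R^q$, $q\ge3$, one may take $P_1=\dots=P_{q-1}$ to be a hyperplane and $P_k=\mathbb R^q$ for $k\ge q$.

### 5.2 Examples

Both bounds in Theorem 4.7 are attained by unions of two smooth hypersurfaces. These sets are derivable, so they also belong to the setting of Mehlitz and Wachsmuth [2017].

**Example 5.3.** Let $h_1\in C^\infty(\mathbb R)$ have a nowhere dense zero set containing $0$. Define
$$h_j(x_1,\dots,x_j):=x_j^2-h_{j-1}(x_1,\dots,x_{j-1})^2\quad(j\ge2),\qquad Z_j:=h_j^{-1}(0)\quad(j\ge1).$$
Let $H^k_j$ be the convex cones produced on $Z_j$ by the iteration (2) when it starts from $H^0_j(x):=\mathbb R\nabla h_j(x)$ instead of the Fréchet normal cone.

For $j\ge2$, the set $Z_j$ is the union of the graphs of $\pm h_{j-1}$, which meet in $Z_{j-1}\times\{0\}$. Away from this intersection, $Z_j$ is a smooth hypersurface with $\nabla h_j\ne0$, and both iterations stay at its normal line. At a point $(y,0)$ with $y\in Z_{j-1}$, we have $\nabla h_j=0$, and each Fréchet normal is normal to both graphs. Since $Z_{j-1}$ is nowhere dense, the first graph closure gives, in both iterations, the union of the two lines $\mathbb R(\pm\nabla h_{j-1}(y),1)$. Its convex hull is $H^0_{j-1}(y)\times\mathbb R$. Later limits from the smooth part contribute only these two lines. Induction on $k$ yields
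$$G^k_{Z_j}(y,0)=H^k_j(y,0)=H^{k-1}_{j-1}(y)\times\mathbb R\qquad(k\ge1,\ y\in Z_{j-1}).$$
Fix $q\ge2$ and put $\mathbb K:=L^p(\mathfrak m;Z_q)$. Since $\nabla h_j(0)=0$ for $j\ge2$, we obtain
$$G^k_{Z_q}(0)=\begin{cases}\{0\}^{q-k}\times\mathbb R^k,&1\le k\le q-2,\\ \mathbb R\,h_1'(0)\times\mathbb R^{q-1},&k=q-1,\\ H^1_1(0)\times\mathbb R^{q-1},&k=q.\end{cases}$$

(i) Take $h_1(x)=e^{-1/x^2}\sin(1/x)$ with $h_1(0)=0$. Then $h_1'(0)=0$, while $H_1^1(0)=\mathbb R$ because simple zeros accumulate at the origin. Theorem 4.5 gives
$$\operatorname{cl}\mathcal N^k_{\mathbb K}(0)=L^{p'}(\mathfrak m;\{0\}^{q-k}\times\mathbb R^k),\qquad k=1,\dots,q.$$
Each step releases one further component, and $\mathcal N^{q-1}_{\mathbb K}$ is not robust.

(ii) Take $h_1(x)=x$, so that $Z_q$ is algebraic. Then $\mathcal N^{q-1}_{\mathbb K}(0)$ is dense in $L^{p'}(\mathfrak m;\mathbb R^q)$, whereas the first two components of each element of $\mathcal N^{q-2}_{\mathbb K}(0)$ vanish. For $q=2$, the latter holds because $\mathbb K$ is a cone whose convex hull is the whole space. Hence $\mathcal N^{q-2}_{\mathbb K}$ is not robust. For $q=3$, a linear change of variables turns $Z_q$ into the set $\{x_3=\pm x_1x_2\}$ of Rockafellar [1979]. ◊

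**Remark 5.4.** There is no finite bound for general closed sets in Hilbert spaces. Let $\mathbb K_q$ be the set from Example 5.3(i) with $p=2$. In the Hilbert sum of the spaces $L^2(\mathfrak m;\mathbb R^q)$, $q\ge2$, consider the closed set
$$A:=\{(u_q)_{q\ge2}\mid u_q\in\mathbb K_q\text{ for all }q\}.$$
Each $\mathbb K_q$ is a Cartesian factor of $A$, so the product rule shows $\mathcal N^{k}_A(0)\subsetneq\mathcal N^{k+1}_A(0)$ for every $k\ge1$.
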